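\documentclass[10pt]{article}
\usepackage[a4paper,left=32mm,right=32mm,top=32mm,bottom=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\NN}{\mathcal N}

\title{Curvature and message size in translation-invariant asynchronous iterations for non-Hermitian linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Hermitian and skew-Hermitian splitting (HSS) method converges for every non-Hermitian positive definite matrix. We ask whether, and at what cost, an asynchronous method can have the same property. We consider constant-coefficient stencils on periodic grids, with symbol $\mu h+\ii\sigma$, where $h>0$, the zero set $\Sigma$ of $\sigma$ is a regular hypersurface, and $\mu\to0$. We allow every linear stationary method in which identical neighboring processes exchange $d$ numbers, with any auxiliary variables, local solvers and parameters, and we require convergence under arbitrary delays. We prove that $d$ can remain bounded if and only if $\Sigma$ is flat. Otherwise $d\ge c\mu^{-1/2}$ for every subdomain size, and in two dimensions this is attained up to logarithmic factors. In three dimensions, if the Gaussian curvature of $\Sigma$ is not identically zero and the subdomain size is fixed, the least $d$ is $\mu^{-1}$ up to logarithmic factors. These two cases include damped structural dynamics and centered convection-diffusion. The upper bounds come from a new scheme which couples upwind transport problems and satisfies the Chazan--Miranker condition.
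\end{abstract}

\section{Introduction}

Discretizations of damped wave problems and of convection-diffusion problems give linear systems
\begin{equation}\label{eq:ls}
Ax=b,\qquad A=H+S,
\end{equation}
whose Hermitian part $H$ is positive definite, but possibly much smaller than the skew-Hermitian part $S$. Two nonsingular splitting matrices $M_1$ and $M_2$ define the alternating iteration
\begin{equation}\label{eq:alter}
\left\{\begin{array}{lcl}
x^{k+\frac12}&=&x^k+M_1^{-1}(b-Ax^k),\\
x^{k+1}&=&x^{k+\frac12}+M_2^{-1}(b-Ax^{k+\frac12}).
\end{array}\right.
\end{equation}
The HSS method of Bai, Golub and Ng~\cite{BGN} takes $M_1=\alpha I+H$ and $M_2=\alpha I+S$. It converges for every $\alpha>0$, however small $H$ is.

On a parallel machine one would like to keep this property without making processes wait for each other. Asynchronous iterations~\cite{CM,Baudet,BT,FS} let each process work with whichever data it has received. Gbikpi-Benissan, Zou and Magoul\`es~\cite{GZM} gave an asynchronous form of~\eqref{eq:alter} and observed large gains for an inexact HSS method on a convection-diffusion and a structural dynamics problem. They proved convergence when a matrix $Q$ built from the two half-steps satisfies $\rho(|Q|)<1$, and verified this for suitable splittings of $\mathsf H$-matrices. Other results beyond diagonal dominance use randomization with bounded delays~\cite{ADG,CarsonMa}, or a large overlap for symmetric problems~\cite{SZA}. Optimized Schwarz methods have been analyzed for particular operators and decompositions~\cite{MSV,GMS}, and second-order Richardson iterations in~\cite{CFS}. These results, like the necessary condition of Chazan and Miranker~\cite{CM}, concern a prescribed form of iteration. They leave open whether further stages, better inner solvers or other transmission conditions could give an asynchronous method which, like HSS, converges however small $H$ is.

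In this paper we answer this question for constant-coefficient stencils on periodic $D$-dimensional grids, among all linear stationary methods in which every process applies the same update to data from its neighbors. Let $A$ have the symbol $\mu h+\ii\sigma$, where $h>0$ and $\mu$ is small, and assume that $\Sigma=\{\sigma=0\}$ is nonempty with $\nabla\sigma\ne0$ on $\Sigma$. Each process owns $L^D$ grid points and sends $d$ numbers per update. The table gives the least $d$ for which some such method converges under arbitrary delays. The notation $\widetilde\Theta$ hides powers of $\log(1/\mu)$.
\begin{center}
\begin{tabular}{lll}
\hline
Surface $\Sigma$ & Subdomain size $L$ & Least message size $d$\\
\hline
flat, any $D\ge2$ & fixed & bounded\\
not flat, any $D\ge 2$ & arbitrary & at least $c\mu^{-1/2}$\\
not flat, $D=2$ & fixed, or optimized & $\widetilde\Theta(\mu^{-1/2})$\\
Gaussian curvature $\not\equiv0$, $D=3$ & fixed & $\widetilde\Theta(\mu^{-1})$\\
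\hline
\end{tabular}
\end{center}
Synchronously, a bounded $d$ always suffices, since Richardson's iteration with a small step converges. Curvature therefore separates synchronous from asynchronous iterations by a power of $1/\mu$. It rules out any unconditionally convergent asynchronous HSS method in this class with fixed subdomains, overlap and number of stages. The restrictions on the class matter: a synchronizer~\cite{Awerbuch} makes any method tolerate delays, but it is not a linear stationary update. Methods whose coefficients depend on the position of the process are not covered either.

Several classical ideas enter the proofs. The lower bound starts from an extension of the argument of~\cite{CM}, which leads to the $1$-radius of a family of matrices and to its invariant norms~\cite{Protasov}. It uses the first-passage matrix of matrix-analytic queueing theory~\cite{Neuts} and the positive-kernel method for power sums~\cite{Montgomery}. That a nonlinear phase is incompatible with bounded powers in the Wiener algebra is the theme of the Beurling--Helson theorem~\cite{BH} and of maximum-norm stability theory~\cite{BTW}. The upper bound borrows the decomposition of waves into rays~\cite{BL,EY} and frequency-sampling filters~\cite{RS}. We know of no earlier result which relates asynchronous convergence to curvature or bounds the message size of all methods in this class.

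Section~\ref{sec:pre} fixes the notation and recalls two known theorems. Section~\ref{sec:conv} defines the class of methods and proves the lower bounds. Section~\ref{sec:impl} constructs the methods which give the upper bounds. Section~\ref{sec:ex} treats the two model problems, and Section~\ref{sec:con} concludes.

\section{Generalities}\label{sec:pre}

\subsection{Stencil matrices}

Let $D\ge2$ and $\mathbb T^D=\mathbb R^D/2\pi\mathbb Z^D$. A stencil $(Ax)_j=\sum_{j^*}a_{j^*}x_{j+j^*}$, $j\in\mathbb Z^D$, is identified with its symbol
\[
a(\xi)=\sum_j a_jz^j,\qquad z_l=\ee^{\ii\xi_l},\quad z^j=z_1^{j_1}\cdots z_D^{j_D}.
\]
For a Fourier series $f=\sum f_jz^j$ we put $\|f\|_1=\sum|f_j|$. We say that $f$ has degree at most $m$ if $f_j=0$ whenever $\|j\|_\infty>m$. We write $\xi=(\xi_1,\xi')$ and $j=(j_1,j')$.

\begin{definition}\label{def:family}
A \emph{regular stencil family} is given by
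\[
a=\mu h+\ii\sigma,\qquad \mu>0,
\]
where $h$ and $\sigma$ are real trigonometric polynomials, $h>0$ on $\mathbb T^D$, the set $\Sigma=\{\xi\in\mathbb T^D:\sigma(\xi)=0\}$ is nonempty, and $\nabla\sigma\ne0$ on $\Sigma$. We denote by $\kappa$ the largest number of nonzero principal curvatures of $\Sigma$ at any one point. The surface is \emph{flat} if $\kappa=0$.
\end{definition}

A regular family is fixed from now on. The symbols of $H$ and $S$ are $\mu h$ and $\ii\sigma$, so $A$ is non-Hermitian positive definite on every periodic grid. The letters $c$ and $C$ denote positive constants which, unless stated otherwise, depend only on $D$, $h$ and $\sigma$. All estimates are for $\mu$ below such a constant.

\begin{theorem}[Littman (1963) \cite{Littman}; see also {\cite[Chapter VIII]{Stein}}]\label{theo:littman}
Let $\phi$ be a smooth real function on an open ball $\mathcal B\subset\mathbb R^{D-1}$ whose Hessian has rank at least $\kappa$ everywhere, and let $\chi\in C_c^\infty(\mathcal B)$. There is a constant $C=C(\phi,\chi)$ such that
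\[
\left|\int \ee^{\ii(\ell\cdot\xi'-\lambda\phi(\xi'))}\chi(\xi')\,d\xi'\right|\le C\lambda^{-\kappa/2}\qquad\forall\lambda\ge1,\ \forall\ell\in\mathbb R^{D-1}.
\]
\end{theorem}

\subsection{Asynchronous iterations}

Consider a fixed-point equation $y=Ty+f$ whose unknown is divided into finitely many components $y^{(s)}$. At step $k$, the components in a set $\Omega_k$ are updated. Component $s$ then uses the value that component $\tilde s$ had at step $\delta_s(\tilde s,k)\le k$. As in~\cite{GZM}, a schedule is \emph{admissible} if every $s$ belongs to infinitely many sets $\Omega_k$ and $\delta_s(\tilde s,k)\to\infty$ as $k\to\infty$. We write $|T|$ for the entrywise modulus and $\rho$ for the spectral radius.

\begin{theorem}[Chazan and Miranker (1969) \cite{CM}, Baudet (1978) \cite{Baudet}]\label{theo:cm}
If $\rho(|T|)<1$, then the asynchronous iteration converges to $(I-T)^{-1}f$ from every initial guess and for every admissible schedule, even if each scalar entry is a separate component.
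\end{theorem}

\section{Asynchronous stencil iterations}\label{sec:conv}

\subsection{Computational scheme}

Fix an integer $L\ge1$. Process $s$ owns the subdomain $Ls+\{0,\ldots,L-1\}^D$ and holds a state $y^{(s)}\in\mathbb C^\nu$. Let $\mathcal E=\{-1,0,1\}^D$. A \emph{stencil scheme} is an iteration
\begin{equation}\label{eq:scheme}
y^{(s),k+1}=\left\{\begin{array}{ll}
\displaystyle\sum_{e\in\mathcal E}T_e\,y^{(s+e),\delta_s(s+e,k)}+(Bb)^{(s)}&\forall s\in\Omega_k,\\[1ex]
y^{(s),k}&\forall s\notin\Omega_k,
\end{array}\right.
\end{equation}
whose approximation of $x$ on subdomain $s$ is $Uy^{(s),k}$. Here $T_e$ and $U$ are complex matrices, and $B$ is a linear map of finite range which commutes with the translations of subdomains. These data, including $\nu$ and the range of $B$, may depend on $A$ in any way, but not on the size of the grid.

\begin{definition}\label{def:solver}
The scheme is an \emph{asynchronous solver} for $A$ if the following holds on every periodic grid of $n^D$ subdomains, $n\ge3$. For every $b$, every initial state and every admissible schedule, $y^k$ converges to a limit which depends only on $b$, and the approximations converge to $A^{-1}b$.

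The \emph{message size} $d$ is the dimension of the space $Y$ spanned by the rows of the matrices $T_e$, $e\ne0$. We denote by $d(\mu,L)$ the least message size of an asynchronous solver with subdomain size $L$.
\end{definition}

Thus $d$ is the number of linear functionals of a state that other processes need to read. Private memory and local computation are not counted. If a scheme reads data up to $\varrho$ subdomains away, merging $\varrho^D$ processes into one puts it in the form~\eqref{eq:scheme}, with $L$ replaced by $\varrho L$ and $d$ by at most $\varrho^Dd$. The same merging shows that
\begin{equation}\label{eq:merge}
d(\mu,L)\le L^Dd(\mu,1).
\end{equation}

An alternating method with $p$ stages, and with the same local splittings on all subdomains, becomes a stencil scheme when its $p$ intermediate iterates are stored in the state. A communicated inner iterate counts as a further stage. If each stage reads a layer of $w\le L$ grid points from the neighbors, then
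\begin{equation}\label{eq:stages}
d\le 2DpwL^{D-1}.
\end{equation}
This includes the method of~\cite{GZM}, with $p=2$, as well as overlapping Schwarz variants with any transmission conditions supported in that layer.

\subsection{Convergence conditions}

We now derive conditions which every asynchronous solver must satisfy. Lemmas~\ref{lem:paths} and~\ref{lem:trace} show that the powers of a certain matrix $G$ have traces of Wiener norm at most $d$. Lemma~\ref{lem:wave} shows that each slowly decaying wave of $A$ gives an eigenvalue of $G$. Theorem~\ref{theo:lower} compares these two facts.

For a word $\gamma=e^1\cdots e^K$ over $\mathcal E$, let $T_\gamma=T_{e^1}\cdots T_{e^K}$, with $T_\gamma=I$ for the empty word. In this subsection $\|\cdot\|$ is the maximum norm or its induced matrix norm. Put
\[
\pi_K:=\sum_{\gamma\in\mathcal E^K}\|T_\gamma\|,\qquad (Ty)^{(s)}:=\sum_{e\in\mathcal E}T_ey^{(s+e)}.
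\]

\begin{lemma}\label{lem:paths}
For an asynchronous solver,
\begin{enumerate}[(i)]
\item $\sum_K\pi_K<\infty$, so that $I-T$ is invertible on bounded functions on $\mathbb Z^D$;
\item $U(I-T)^{-1}BAx=x$ for every bounded grid function $x$ on $\mathbb Z^D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $b=0$, for which the limit is $0$. Give all processes the same initial vector, and update all of them at each step, with delays depending only on $e$ and $k$. All processes then hold the same vector at each step. One step can produce $\sum_eT_ew_e$ for any earlier values $w_e$, because the neighbors $s+e$ are distinct.

Let $\widehat T=\sum_eT_e$. The synchronous schedule shows that $\widehat T^k\to0$, so $I-\widehat T$ is invertible. Given $v\in\mathbb C^\nu$, start from $w=2(I-\widehat T)^{-1}v$. The first two values, $w$ and $\widehat Tw$, are $w_0+v$ and $w_0-v$ with $w_0=w-v$. Define the finite generations
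\[
V_0:=\{w_0+v,\,w_0-v\},\qquad V_{K+1}:=\Big\{\sum_eT_ew_e:\ w_e\in V_K\Big\}.
\]
Consider the schedule which produces all elements of $V_1$, then all elements of $V_2$, and so on, each generation reading only the preceding one. It is admissible, so the diameter of $V_K$ tends to $0$. By induction,
\[
V_K=\Big\{\widehat T^Kw_0+\sum_{\gamma\in\mathcal E^K}\varepsilon_\gamma T_\gamma v:\ \varepsilon_\gamma\in\{-1,1\}\Big\}.
\]
Choosing the signs according to the real or the imaginary part of one entry at a time, we obtain
\[
\sum_{\gamma\in\mathcal E^K}\|T_\gamma v\|\le2\nu\max_\varepsilon\Big\|\sum_{\gamma\in\mathcal E^K}\varepsilon_\gamma T_\gamma v\Big\|\le\nu\operatorname{diam}V_K\longrightarrow0.
\]
Letting $v$ run through a basis gives $\pi_K\to0$. Since $\pi_{K+K'}\le\pi_K\pi_{K'}$, the decay is geometric. As $\|T^K\|\le\pi_K$, this proves (i).

By (i), the operator $U(I-T)^{-1}BA-I$ is a convolution over the subdomain indices with an absolutely summable matrix kernel. By Definition~\ref{def:solver}, it annihilates all periodic functions. Its continuous symbol therefore vanishes on a dense set, which proves (ii).
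\end{proof}

For $m\ge1$, let $\Gamma_m$ be the set of words for which the running sum of the first coordinates of the letters reaches $-m$ for the first time at the last letter. Let $\ell(\gamma)\in\mathbb Z^{D-1}$ be the sum of the remaining coordinates of the letters of $\gamma$. Define
\[
G(\zeta):=\sum_{\gamma\in\Gamma_1}\ee^{\ii\zeta\cdot\ell(\gamma)}T_\gamma,\qquad\zeta\in\mathbb R^{D-1}.
\]
Each word of $\Gamma_m$ factors uniquely into $m$ words of $\Gamma_1$. Hence
\begin{equation}\label{eq:powers}
G(\zeta)^m=\sum_{\gamma\in\Gamma_m}\ee^{\ii\zeta\cdot\ell(\gamma)}T_\gamma .
\end{equation}

\begin{lemma}\label{lem:trace}
For an asynchronous solver, $G(\zeta)$ has rank at most $d$ and spectral radius at most $1$. Moreover,
\[
\sum_{\gamma\in\Gamma_m}|\tr T_\gamma|\le d\qquad\forall m\ge1.
\]
\end{lemma}

\begin{proof}
Call a set of words prefix-free if none of its words is a proper prefix of another. For a row vector $f$, let
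\[
\|f\|_*:=\sup\Big\{\sum_{\gamma\in\mathcal P}\|fT_\gamma\|:\ \mathcal P\text{ prefix-free}\Big\}.
\]
This is finite by Lemma~\ref{lem:paths}, and it is a norm because $\mathcal P$ may consist of the empty word. If $\mathcal P$ and all the sets $\mathcal P_\gamma$ are prefix-free, then the words $\gamma\gamma'$ with $\gamma\in\mathcal P$ and $\gamma'\in\mathcal P_\gamma$ are distinct and form a prefix-free set. Consequently,
\begin{equation}\label{eq:prefix}
\sum_{\gamma\in\mathcal P}\|fT_\gamma\|_*\le\|f\|_*\qquad\text{for every prefix-free }\mathcal P.
\end{equation}
The sets $\Gamma_m$ are prefix-free. In particular $\|fG(\zeta)\|_*\le\|f\|_*$, so $\rho(G(\zeta))\le1$.

A word $\gamma\in\Gamma_m$ ends with a nonzero letter, so the map $f\mapsto fT_\gamma$ takes its values in $Y$. This gives the bound on the rank. It also shows that $\tr T_\gamma$ is the trace of the restriction of this map to $Y$. By Auerbach's lemma, $(Y,\|\cdot\|_*)$ has a basis $f_1,\ldots,f_d$ of unit vectors whose dual functionals $f_1^*,\ldots,f_d^*$ have norm $1$. By~\eqref{eq:prefix},
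\[
\sum_{\gamma\in\Gamma_m}|\tr T_\gamma|=\sum_{\gamma\in\Gamma_m}\Big|\sum_{l=1}^df_l^*(f_lT_\gamma)\Big|\le\sum_{l=1}^d\sum_{\gamma\in\Gamma_m}\|f_lT_\gamma\|_*\le d.\qedhere
\]
\end{proof}

A \emph{decaying wave} is a solution of $Ax=0$ on $\mathbb Z^D$ of the form $x_j=\lambda^{j_1}\ee^{\ii\xi'\cdot j'}$, with $0<|\lambda|<1$ and $\xi'$ real.

\begin{lemma}\label{lem:wave}
For an asynchronous solver and a decaying wave, $\lambda^L$ is an eigenvalue of $G(L\xi')$. If several decaying waves have frequencies $\xi'$ which are distinct modulo $2\pi$, while the vectors $L\xi'$ agree modulo $2\pi$, then their number is at most $d$.
\end{lemma}

\begin{proof}
Let $x$ equal the wave for $j_1\ge-j_0$ and zero elsewhere. Then $x$ is bounded, and $Ax$ is supported near the plane $j_1=-j_0$. For large $j_0$, we have $(BAx)^{(s)}=0$ whenever $s_1\ge1$. The bounded function $y=(I-T)^{-1}BAx$ thus satisfies
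\[
y^{(s)}=\sum_eT_ey^{(s+e)}\quad(s_1\ge1),\qquad y^{(s_1,s')}=\ee^{\ii L\xi'\cdot s'}y^{(s_1,0)},
\]
the second relation following from translation invariance.

Fix $m\ge1$. Starting from $y^{(m,0)}$, substitute the first relation repeatedly into every term whose first index is still at least $m$. After $K$ substitutions, the sum of these terms has norm at most $\pi_K\sup_s\|y^{(s)}\|$, which tends to $0$. The other terms correspond to the words of $\Gamma_1$. Therefore $y^{(m,0)}=Gy^{(m-1,0)}$ with $G=G(L\xi')$. Let $u\ne0$ be the restriction of the wave to subdomain $0$. Lemma~\ref{lem:paths}(ii) gives
\begin{equation}\label{eq:output}
\lambda^{Lm}u=UG^my^{(0,0)}\qquad\forall m\ge1.
\end{equation}
By the Cayley--Hamilton theorem, $\lambda^L$ is a root of the characteristic polynomial of $G$.

The waves in the second assertion share the matrix $G$. Their vectors $u$ are linearly independent, because their restrictions to $j_1=0$ are nonzero and orthogonal. The sequences in~\eqref{eq:output} are then linearly independent too. They lie in the range of the map $v\mapsto(UG^mv)_{m\ge1}$, whose rank is at most $d$.
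\end{proof}

\begin{theorem}\label{theo:lower}
For a regular stencil family, all sufficiently small $\mu$ and every $L\ge1$, we have $d(\mu,L)\ge cL^{D-1}$. If $\kappa\ge1$, then also
\[
d(\mu,L)\ge\frac{c}{\mu\,(L+\Lambda)},\qquad
\Lambda:=\left\{\begin{array}{ll}\mu^{-1/2}&\text{if }\kappa=1,\\ \log(1/\mu)&\text{if }\kappa=2,\\ 1&\text{if }\kappa\ge3.\end{array}\right.
\]
In particular, for every $L$, we have $d(\mu,L)\ge c\mu^{-1/2}$ if $\kappa\ge1$, and $d(\mu,L)\ge c\mu^{-2/3}$ if $\kappa\ge2$.
\end{theorem}

\begin{proof}
Choose a point of $\Sigma$ with $\kappa$ nonzero principal curvatures. After permuting and reflecting the axes, $\partial_1\sigma>0$ at this point. Nearby, $\Sigma$ is a graph $\xi_1=\phi(\xi')$ over a small ball $\mathcal B$, on which the Hessian of $\phi$ has rank $\kappa$. By the implicit function theorem, $a(\xi_1,\xi')=0$ has the complex root
\[
\xi_1=\phi(\xi')+\ii\mu\,\frac{h}{\partial_1\sigma}(\phi(\xi'),\xi')+O(\mu^2),
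\]
uniformly for $\xi'\in\mathcal B$. Hence each $\xi'\in\mathcal B$ carries a decaying wave with
\begin{equation}\label{eq:root}
\lambda(\xi')=\ee^{\ii\phi(\xi')+O(\mu)}.
\end{equation}
Comparing volumes, some point of $\mathbb T^{D-1}$ has at least $|\mathcal B|(L/2\pi)^{D-1}$ preimages in $\mathcal B$ under $\xi'\mapsto L\xi'$. Lemma~\ref{lem:wave} then gives $d\ge cL^{D-1}$.

Let now $\kappa\ge1$. If $L\mu>1$, the second bound follows from $d\ge1$, so assume $L\mu\le1$. Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $G(L\xi')$ acting on $Y$. They include all its nonzero eigenvalues, and lie in the closed unit disk. Put $r=\ee^{-L\mu}$ and
\[
F(\xi'):=\sum_{l=1}^d\frac{1-r^2|\lambda_l|^2}{|1-r\lambda_l\ee^{-\ii L\phi(\xi')}|^2}
=d+2\operatorname{Re}\sum_{m\ge1}r^m\ee^{-\ii mL\phi(\xi')}\tr G(L\xi')^m.
\]
Each term of the first sum is positive. By Lemma~\ref{lem:wave}, one of the $\lambda_l$ is $\lambda(\xi')^L$. For this term the numerator is at least $1-r^2\ge L\mu/2$, and by~\eqref{eq:root} the denominator is at most $C(L\mu)^2$. Thus
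\[
F(\xi')\ge\frac{c}{L\mu}\qquad\forall\xi'\in\mathcal B.
\]
Integrate against a fixed $\chi\in C_c^\infty(\mathcal B)$ with $\chi\ge0$ and $\int\chi=1$. By~\eqref{eq:powers}, Theorem~\ref{theo:littman} and Lemma~\ref{lem:trace},
\[
\begin{aligned}
\left|\int\ee^{-\ii mL\phi(\xi')}\tr G(L\xi')^m\chi(\xi')\,d\xi'\right|
&\le\sum_{\gamma\in\Gamma_m}|\tr T_\gamma|\left|\int\ee^{\ii L(\ell(\gamma)\cdot\xi'-m\phi(\xi'))}\chi(\xi')\,d\xi'\right|\\
&\le Cd\,(mL)^{-\kappa/2}.
\end{aligned}
\]
Since $\ee^{-j\mu}j^{-\kappa/2}$ decreases with $j$, it follows that
\[
\frac{c}{L\mu}\le d\Big(1+C\sum_{m\ge1}\ee^{-mL\mu}(mL)^{-\kappa/2}\Big)\le d\Big(1+\frac CL\sum_{j\ge1}\ee^{-j\mu}j^{-\kappa/2}\Big)\le d\Big(1+\frac{C\Lambda}{L}\Big).
\]
This is the second bound. For the last assertions, use the first bound when $L\ge\mu^{-1/2}$, respectively $L\ge\mu^{-1/3}$, and the second bound otherwise. Note that $\kappa\ge2$ implies $D\ge3$.
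\end{proof}

\begin{corollary}\label{cor:hss}
Let $\kappa\ge1$. Consider an alternating stencil scheme with $p$ stages, each reading a layer of width $w\le L$. If it is an asynchronous solver, then
\[
pwL^{D-1}\ge c\mu^{-1/2}.
\]
Hence, for fixed $p$, $w$ and $L$ and all sufficiently small $\mu$, no choice of splittings, local solvers and parameters gives an asynchronous solver.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{theo:lower} with~\eqref{eq:stages}.
\end{proof}

\begin{remark}
A process usually reads its own state without delay, that is, $\delta_s(s,k)=k$. If $\rho(T_0)<1$, the lower bounds remain valid when convergence is required only for such schedules. To see this, put $T'_0=0$, $T'_e=(I-T_0)^{-1}T_e$ for $e\ne0$, and $B'=(I-T_0)^{-1}B$. This scheme has the same fixed points and the same message size. Repeating an original update with frozen messages reproduces one of its updates to any accuracy. Run the schedule of Lemma~\ref{lem:paths} for $T'$, making errors of at most $\epsilon2^{-j}$ in generation $j$. We obtain
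\[
\pi'_K\le o(1)+C_\nu\,\epsilon\sum_{j=0}^K2^{-j}\pi'_{K-j},
\]
where $C_\nu$ depends only on $\nu$. For small $\epsilon$, this shows first that $\pi'_K$ is bounded and then that it tends to $0$. So Lemma~\ref{lem:paths} holds for $T'$, and the rest of the proof uses nothing else about convergence.
\end{remark}

\section{Construction of asynchronous solvers}\label{sec:impl}

We now take $L=1$ and construct schemes with $\rho(|T|)<1$. The aim is an exact identity $1=aP+E$ in which $P$ and $E$ can be evaluated with few variables per grid point. The evaluation of $E$ must remain contracting when all its coefficients are replaced by their moduli.

\subsection{Networks}

A \emph{network} is a finite directed multigraph with an input node, which has no incoming arc, and an output node. Each arc carries a label $\lambda z^e$ with $\lambda\in\mathbb C$ and $e\in\mathcal E$. Let $\mathcal W$ be the matrix whose entry $(u,v)$ is the sum of the numbers $|\lambda|$ over the arcs from $v$ to $u$.

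Fix $t\ge1$. We write $f\in\NN(\nu,g)$, and say that $f$ has size $\nu$ and gain $g$, if there is a network with at most $\nu$ nodes such that:
\begin{itemize}
\item $\rho(t\mathcal W)<1$;
\item the products of the labels along all walks from the input to the output sum to $f$;
\item the same sum, with each label $\lambda z^e$ replaced by $t|\lambda|$, is at most $g$.
\end{itemize}

\begin{lemma}\label{lem:net}
The following rules hold.
\begin{enumerate}[(a)]
\item If $f_l\in\NN(\nu_l,g_l)$, then $\prod f_l\in\NN(\sum\nu_l,\prod g_l)$ and $\sum f_l\in\NN(1+\sum\nu_l,\,t\sum g_l)$.
\item If $f\in\NN(\nu,g)$ and $tg<1$, then $1/(1-f)\in\NN(\nu+1,\,t/(1-tg))$.
\item If $f$ has degree at most $1$ and $t\|f\|_1<1$, then $\lambda/(1-f)\in\NN(2,\,t|\lambda|/(1-t\|f\|_1))$ for $\lambda\in\mathbb C$.
\item If $f$ has degree at most $m$, $m\ge1$, then $f\in\NN(Cm^{D-1},\,t^{2m+1}\|f\|_1)$.
\item If $1=aP+E$ with $P\in\NN(\nu,g)$, $E\in\NN(\nu',g')$ and $tg'<1$, then there is an asynchronous solver with $L=1$, $d\le\nu+\nu'+1$ and $\rho(|T|)<1/t$ on every periodic grid.
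\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a product, identify the output of each network with the input of the next. For a sum, identify all inputs, and join the outputs to a new output node by arcs labeled $1$.

(b) Join a new input node and the old output node to the old input node by arcs labeled $1$. Take the old input node as the output. Split each walk at its uses of the feedback arc. The weighted sum of the walks between any two nodes is then bounded by a constant plus a geometric series of ratio $tg$. This proves $\rho(t\mathcal W)<1$, and the same splitting gives the stated function and gain.

(c) Use one arc labeled $\lambda$ from the input to the output, and one loop at the output for each monomial of $f$.

(d) Take one node for each integer point $j'\in[-m,m]^{D-1}$, the node $j'=0$ being the input. Link these nodes by a tree of depth $m$ in which the path to $j'$ has label product $z^{(0,j')}$. Take one further node for each integer $j_1\in[-m,m]$, the node $j_1=0$ being the output. Link these by two chains directed toward $0$, so that the path from $j_1$ has label product $z_1^{j_1}$. Finally, add an arc labeled $f_j$ from node $j'$ to node $j_1$. Each monomial of $f$ corresponds to exactly one walk, of length at most $2m+1$.

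(e) By (a) and (b), $1/a=P/(1-E)$ has a network with at most $\nu+\nu'+1$ nodes. Give each process one scalar variable per node. The input variable is set to the local entry of $b$. An arc from $v$ to $u$ labeled $\lambda z^e$ adds $\lambda$ times variable $v$ of process $s+e$ to the new value of variable $u$ of process $s$. This is a stencil scheme with $\rho(|T|)\le\rho(\mathcal W)<1/t$. At its fixed point the output variable is $A^{-1}b$, and Theorem~\ref{theo:cm} applies.
\end{proof}

\subsection{General surfaces}

Near a point of $\Sigma$, the symbol $a$ agrees to first order with that of a modulated upwind transport operator, which is diagonally dominant. The second-order error is smaller than the damping $\mu$ within a distance of order $\mu^{1/2}$. We therefore use about $\mu^{-(D-1)/2}$ transport operators, and treat the frequencies away from $\Sigma$ by a single polynomial.

\begin{theorem}\label{theo:upper}
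For every regular stencil family and all sufficiently small $\mu$, there is an asynchronous solver with $L=1$ whose state dimension, and hence message size, is at most
\[
C\mu^{-(D-1)/2}\big(\log(1/\mu)\big)^{(D-1)(D+3)}.
\]
It satisfies $\rho(|T|)\le1-c\mu$ on every periodic grid.
\end{theorem}

\begin{proof}
Let $q\ge1$ bound the degrees of $h$ and $\sigma$. For a constant $C_0$ fixed in Step~1, put
\[
\begin{gathered}
t:=1+\frac{\mu\min h}{2\max\|\nabla\sigma\|_1},\qquad N:=\lceil C_0\mu^{-1/2}\rceil,\qquad r:=1-\frac1N,\\
K:=\lceil(2D+2)\log_2N\rceil,\qquad J:=2qK,\qquad M:=NJ.
\end{gathered}
\]
Let $\Theta$ be the set of points of the grid $(2\pi/M)\mathbb Z^D$ in $\mathbb T^D$ which lie within distance $2/N$ of $\Sigma$. The $3/N$-neighborhood of $\Sigma$ has volume at most $C/N$. Hence, for small $\mu$,
\begin{equation}\label{eq:count}
|\Theta|\le CN^{D-1}J^D\le N^D.
\end{equation}

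\emph{Step 1: one transport operator for each $\theta\in\Theta$.} In this step the constants $C$ do not depend on $C_0$, provided that $\mu$ is small enough in terms of $C_0$. Put
\[
u_l:=1-r\ee^{-\ii\theta_l}z_l,\qquad\psi_l:=\frac1{Nu_l},\qquad\Psi_\theta:=\prod_{l=1}^D\psi_l.
\]
By Lemma~\ref{lem:net}(c), both $\psi_l$ and its complex conjugate $\overline\psi_l$ belong to $\NN(2,1+CN\mu)$. Since $JN\mu\to0$, a product of at most $2DJ$ such factors has gain at most $2$.

Choose $\theta^*\in\Sigma$ with $|\theta^*-\theta|\le2/N$. Let $v=\nabla\sigma(\theta^*)$ and
\[
a_\theta(\xi):=\mu h(\theta^*)+\sum_{l=1}^D|v_l|\left(1-\ee^{-\ii\operatorname{sgn}(v_l)(\xi_l-\theta_l^*)}\right).
\]
By Lemma~\ref{lem:net}(c) and the choice of $t$, the function $1/a_\theta$ has size $2$ and gain
\[
\frac{t}{\mu h(\theta^*)-(t-1)\|v\|_1}\le\frac C\mu.
\]
The difference $a_\theta-a$ vanishes at $\theta^*$, and its gradient there is $-\mu\nabla h(\theta^*)$. Multiplying it by $(z_1\cdots z_D)^q$ gives an ordinary polynomial in $z$ with bounded coefficients, which we expand as
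\[
(z_1\cdots z_D)^q(a_\theta-a)=\sum_{\beta\in\{0,\ldots,2q\}^D}p_\beta u^\beta.
\]
The point $u=0$ lies within $C/N$ of $z=\ee^{\ii\theta^*}$, and $\mu\le1/N$. Taylor's formula therefore gives $|p_0|\le CN^{-2}$, $|p_\beta|\le CN^{-1}$ for $|\beta|=1$, and $|p_\beta|\le C$ otherwise. As $u_l\psi_l=1/N$,
\[
R_\theta:=\Psi_\theta^{2q}\,\frac{a_\theta-a}{a_\theta}=(z_1\cdots z_D)^{-q}\,\frac1{a_\theta}\sum_\beta p_\beta N^{-|\beta|}\prod_{l=1}^D\psi_l^{2q-\beta_l}.
\]
By Lemma~\ref{lem:net}, this has size $C$ and gain $C/(\mu N^2)\le C/C_0^2$. Fix $C_0$ so that
\begin{equation}\label{eq:R}
R_\theta\in\NN(C,1/2).
\end{equation}
Summing a finite geometric series in $(a_\theta-a)/a_\theta$, we obtain the exact identity
\begin{equation}\label{eq:local}
\Psi_\theta^J=aP_\theta+R_\theta^K,\qquad P_\theta:=\frac1{a_\theta}\sum_{j=0}^{K-1}\Psi_\theta^{2q(K-j)}R_\theta^j,
\end{equation}
where $P_\theta$ has size $CK^2$.

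\emph{Step 2: an approximate partition of unity.} Put $\omega:=\prod_l|1-r^Mz_l^M|^{2J}$. Since $r^M\le\ee^{-J}$, we have $\|\omega\|_1\le(1+\ee^{-J})^{2DJ}\le2$. For each grid point $\theta$, let
\[
\varphi_\theta:=\prod_{l=1}^D\Big(\frac1N\sum_{j=0}^{M-1}(r\ee^{-\ii\theta_l}z_l)^j\Big).
\]
Then $\|\varphi_\theta\|_1\le1$. Moreover $|\varphi_\theta|^{2J}=\omega\,\overline\Psi_\theta^{J}\Psi_\theta^J$, because $\ee^{\ii M\theta_l}=1$. Define the trigonometric polynomials
\[
W:=\sum_{\theta\in\Theta}|\varphi_\theta|^{2J},\qquad V:=W+N^2|a|^2.
\]
Their degrees are at most $JM$, and $\|V\|_1\le|\Theta|+CN^2\le N^{D+1}$. The discrete Parseval identity over the whole grid gives
\[
W\le\sum_\theta|\varphi_\theta|^2=\Big(\frac M{N^2}\sum_{j=0}^{M-1}r^{2j}\Big)^D\le J^D.
\]

We claim that $V\ge c$ on $\mathbb T^D$. If $\xi$ is at distance more than $1/N$ from $\Sigma$, then $|a(\xi)|\ge|\sigma(\xi)|\ge c/N$, because $\nabla\sigma\ne0$ on $\Sigma$. Otherwise, the grid point $\theta$ nearest to $\xi$ belongs to $\Theta$, and $|\xi_l-\theta_l|\le\pi/M$ for all $l$. In that case $|u_l|\le(1+\pi/J)/N$, so
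\[
W(\xi)\ge\left(\frac{1-\ee^{-J}}{1+\pi/J}\right)^{2DJ}\ge c.
\]

Next let $\eta\in\mathbb R^D$ with $|\eta|\le\eta_0:=\epsilon/(J^{D+1}M)$, where $0<\epsilon<1$, and extend the polynomials to complex arguments. Bernstein's inequality bounds each derivative $\partial^\beta W$ by $(JM)^{|\beta|}J^D$ on $\mathbb T^D$. Hence
\[
|W(\xi+\ii\eta)-W(\xi)|\le J^D\big(\ee^{JM\|\eta\|_1}-1\big)\le C\epsilon.
\]
The term $N^2|a|^2$ changes by at most $CN^2(|a(\xi)|\eta_0+\eta_0^2)\le C\epsilon(N|a(\xi)|+1)$. Since $V\ge c$ and $N|a|\le V^{1/2}$, both changes are at most $C\epsilon V(\xi)$. For a small fixed $\epsilon$ we thus have $|V(\xi+\ii\eta)|\ge V(\xi)/2\ge c$. Shifting the contour shows that the Fourier coefficients of $1/V$ are at most $C\ee^{-\eta_0|j|}$.

Let $Z$ be the truncation of the Fourier series of $1/V$ to degree
\[
m:=\lceil(4D+6)\eta_0^{-1}\log N\rceil,\qquad JM\le m\le CN(\log N)^{D+3}.
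\]
For small $\mu$ we have $C\eta_0^{-D}\le N^{D+1}$. Consequently,
\begin{equation}\label{eq:Z}
\|Z\|_1\le N^{D+1},\qquad\|1-ZV\|_1\le\|V\|_1\,C\eta_0^{-D}\ee^{-\eta_0m/2}\le\frac1N.
\end{equation}

\emph{Step 3: assembly.} Insert~\eqref{eq:local} into the identity
\[
1=(1-ZV)+N^2Z\overline a\,a+Z\omega\sum_{\theta\in\Theta}\overline\Psi_\theta^J\Psi_\theta^J.
\]
This gives $1=aP+E$ with
\[
P:=N^2Z\overline a+Z\omega\sum_{\theta\in\Theta}\overline\Psi_\theta^JP_\theta,\qquad
E:=(1-ZV)+Z\omega\sum_{\theta\in\Theta}\overline\Psi_\theta^JR_\theta^K.
\]
The three polynomials $N^2Z\overline a$, $Z\omega$ and $1-ZV$ have degree at most $2m$, and $t^{4m+1}\le2$ because $m\mu\to0$. We realize each of them by Lemma~\ref{lem:net}(d). By~\eqref{eq:count}, \eqref{eq:R} and~\eqref{eq:Z}, the gain of $E$ is at most
\[
\frac CN+CN^{D+1}|\Theta|\,2^{-K}\le\frac CN.
\]
The total size of $P$ and $E$ is at most
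\[
Cm^{D-1}+C|\Theta|K^2\le CN^{D-1}(\log N)^{(D-1)(D+3)}.
\]
Lemma~\ref{lem:net}(e) completes the proof, since $1/t\le1-c\mu$.
\end{proof}

\begin{remark}
The rate in Theorem~\ref{theo:upper} has the best possible order. For any asynchronous solver with $L=1$, Lemma~\ref{lem:wave} and~\eqref{eq:root} give $(1-C\mu)^m\le\|G^m\|\le\sum_{K\ge m}\pi_K$ for all $m$. Since $\limsup\pi_K^{1/K}\le\rho(\sum_e|T_e|)=\rho(|T|)$, we have $\rho(|T|)\ge1-C\mu$.
\end{remark}

\subsection{Flat surfaces}

When $\Sigma$ is flat, one transport operator is enough for each of its components.

\begin{theorem}\label{theo:flat}
For a regular stencil family with $\kappa=0$, we have $d(\mu,1)\le C$ for all sufficiently small $\mu$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:net} with $t=1$. Each of the finitely many components of $\Sigma$ is the image of an affine hyperplane, and is closed in $\mathbb T^D$. It therefore has the form
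\[
\Sigma_l=\{\xi:\ n_l\cdot\xi=\tau_l\bmod2\pi\}
\]
for a primitive vector $n_l\in\mathbb Z^D$. Choose its sign so that $n_l\cdot\nabla\sigma>0$ on $\Sigma_l$, and put $u_l:=1-\ee^{-\ii(n_l\cdot\xi-\tau_l)}$. A unimodular change of variables turns $n_l\cdot\xi$ into a coordinate. It follows that every trigonometric polynomial $f$ can be written as $p+u_lp'$, where $p$ and $p'$ are trigonometric polynomials and $\|p\|_1$ is the Wiener norm of the restriction of $f$ to $\Sigma_l$.

In particular, $\ii\sigma=u_lw_l$ for a trigonometric polynomial $w_l$. It is positive on $\Sigma_l$, zero on the other components, and nonzero outside $\Sigma$. Fix $\beta>0$ such that $h<\beta w_l$ on $\Sigma_l$ for all $l$, and put
\[
\widetilde w_l:=w_l-\frac h\beta,\qquad\psi_l:=\frac{\mu\beta}{\mu\beta+u_l}.
\]
Parts (a), (b) and (d) of Lemma~\ref{lem:net} give $\psi_l\in\NN(C,1)$. From $a=\mu h+u_lw_l$ we get
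\begin{equation}\label{eq:flat}
u_l\psi_l=\mu\beta(1-\psi_l),\qquad w_l-\widetilde w_l\psi_l=a\,\frac{\psi_l}{\mu\beta}.
\end{equation}

For an integer $K\ge1$, the smooth functions $F_l:=\overline w_l^{\,K}/\sum_{l'}|w_{l'}|^{2K}$ satisfy $\sum_lF_lw_l^K=1$. On $\Sigma_l$ we have $F_l\widetilde w_l^K=(\widetilde w_l/w_l)^K$ and $0<\widetilde w_l/w_l<1$. By the spectral radius formula in the Wiener algebra, the Wiener norm of this restriction tends to $0$ as $K\to\infty$. Fix a large $K$, and then replace each $F_l$ by a sufficiently long partial Fourier sum $f_l$. We obtain trigonometric polynomials, independent of $\mu$, such that
\[
E_0:=1-\sum_lf_lw_l^K,\qquad f_l\widetilde w_l^K=p_l+u_lp_l',\qquad\|E_0\|_1+\sum_l\|p_l\|_1\le\frac12.
\]
By~\eqref{eq:flat}, we have $1=aP+E$ with
\[
\begin{aligned}
P&:=\sum_lf_l\,\frac{\psi_l}{\mu\beta}\sum_{j=0}^{K-1}w_l^{K-1-j}(\widetilde w_l\psi_l)^j,\\
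E&:=E_0+\sum_lf_l\widetilde w_l^K\psi_l^K=E_0+\sum_l\Big(p_l\psi_l^K+\mu\beta\,p_l'(1-\psi_l)\psi_l^{K-1}\Big).
\end{aligned}
\]
Both have bounded size, and the last expression gives $E$ a gain of at most $1/2+C\mu$. Lemma~\ref{lem:net}(e) applies.
\end{proof}

\begin{corollary}\label{cor:main}
For a regular stencil family, the following hold as $\mu\to0$.
\begin{enumerate}[(i)]
\item The quantity $\min_Ld(\mu,L)$ is bounded if and only if $\Sigma$ is flat.
\item If $D=2$ and $\Sigma$ is not flat, then
\[
c\mu^{-1/2}\le\min_Ld(\mu,L)\le d(\mu,1)\le C\mu^{-1/2}\log^5(1/\mu).
\]
\item If $D=3$ and the Gaussian curvature of $\Sigma$ is not identically zero, then for every $L$,
\[
\frac{c\,\mu^{-1}}{L+\log(1/\mu)}\le d(\mu,L)\le CL^3\mu^{-1}\log^{12}(1/\mu).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{theo:lower}, \ref{theo:upper} and~\ref{theo:flat} with~\eqref{eq:merge}.
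\end{proof}

\section{Model problems}\label{sec:ex}

We apply Corollary~\ref{cor:main} to periodic versions of the two problems tested in~\cite{GZM}, in the limit where the Hermitian part is small.

\subsection{The 3D convection-diffusion problem}

Discretize the convection-diffusion operator by seven-point centered differences, with equal velocity components and cell P\'eclet number $\mathrm{Pe}=1/\mu$. Add a zeroth-order term $\tau>0$, which makes the periodic problem nonsingular. After scaling,
\[
h=\tau+\sum_{l=1}^3(1-\cos\xi_l),\qquad\sigma=\sum_{l=1}^3\sin\xi_l.
\]
At a critical point of $\sigma$ each sine equals $\pm1$, so $\sigma$ is an odd integer. The family is therefore regular. The Gaussian curvature of $\Sigma$ is
\[
|\nabla\sigma|^{-4}\sum_{l=1}^3\cos^2\xi_l\prod_{l'\ne l}\sin\xi_{l'},
\]
and the sum equals $-3/4$ at the point $(\pi/2,-\pi/6,-\pi/6)\in\Sigma$. For a fixed subdomain size, the least message size is thus $\mathrm{Pe}$, up to logarithmic factors.

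For $\mathrm{Pe}\le1$ the matrix is an $\mathsf M$-matrix and there is no obstruction. The experiments of~\cite{GZM} have $\mathrm{Pe}\approx0.1$. The direction of the flow also matters. For convection along a grid axis we have $\sigma=\sin\xi_1$ and $\Sigma$ is flat, so bounded messages suffice as $\mathrm{Pe}\to\infty$.

\subsection{The 2D structural dynamics problem}

Let $k(\xi)=4-2\cos\xi_1-2\cos\xi_2$ be the symbol of the five-point stiffness matrix. Fix a scaled squared frequency $\varpi\in(0,4)$, a viscous coefficient $c_v>0$ and a hysteretic coefficient $c_h\ge0$. The system has the symbol $k-\varpi+\ii\mu(c_v+c_hk)$. Multiplication by $-\ii$ gives
\[
h=c_v+c_hk,\qquad\sigma=\varpi-k.
\]
The critical values of $k$ are $0$, $4$ and $8$, so the family is regular. At the points of $\Sigma$ with $\xi_2=0$ we have $\partial_2\sigma=0$ and $\partial_2^2\sigma=-2$, so $\Sigma$ is not flat. The least message size, optimized over all subdomain sizes, is therefore $\mu^{-1/2}$ up to logarithmic factors. By Corollary~\ref{cor:hss}, an asynchronous HSS or Schwarz solver of the form~\eqref{eq:scheme}, with a bounded number of stages and a bounded layer width, needs subdomains of side $L\ge c\mu^{-1/2}$, where $c$ now depends on these two bounds as well.

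\section{Conclusion}\label{sec:con}

For regular stencil families on periodic grids, a linear, stationary, translation-invariant method with bounded messages can share the unconditional convergence of HSS under arbitrary delays exactly when the zero set of the skew-Hermitian symbol is flat. On a curved surface the messages must grow, whatever the splittings and parameters. The necessary growth is attained up to logarithmic factors in two dimensions, and in three dimensions for fixed subdomains when the Gaussian curvature is not identically zero.

Some questions remain open. The bounds do not match in three dimensions when $L$ grows like a power of $1/\mu$ or when $\kappa=1$, nor for curved surfaces when $D\ge4$. The schedule of Lemma~\ref{lem:paths} uses unbounded delays and reads messages out of order. We make no claim for in-order delivery, and the lower bounds do not contradict good performance on typical schedules. Finally, the scheme of Theorem~\ref{theo:upper} was designed to reach the optimal exponent. Its constants are large, and it has not been tested numerically.

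\end{document}
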